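# LOW-RANK MATRICES WITH PARTIAL SUBSPACE PRIORS: A ONE-STEP PROOF OF THE DEGREES-OF-FREEDOM FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knowing part of the column space of a low-rank matrix makes the matrix cheaper to recover. Anonymous (2026) quantified the saving: the rank-$r$ matrices in $\mathbb{R}^{m\times n}$ whose column space contains a given $r_1$-dimensional subspace have $nr+(m-r)(r-r_1)$ degrees of freedom (DoF). Their proof passes through a quotient manifold, a Grassmannian of completions, and additivity of dimension along a fibration. We give a proof that uses only elementary linear algebra and the definition of dimension. In a suitable basis, the last $m-r$ rows of the matrix are combinations of the first $r$, and the prior says exactly that $r_1$ of the coefficients in each combination are zero. Counting the remaining parameters gives the formula for all $0\le r_1\le r\le\min\{m,n\}$. The same coordinates show that fewer linear measurements cannot suffice, and they lead to a closed-form recovery from exactly this many.

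## 1 INTRODUCTION

Low-rank matrix recovery seeks a rank-$r$ matrix $M\in\mathbb{R}^{m\times n}$ from data

$$y=\mathcal{A}(M),\tag{1}$$

where $\mathcal{A}:\mathbb{R}^{m\times n}\to\mathbb{R}^K$ is linear. Without further information, the benchmark for $K$ is $r(m+n-r)$, the dimension of the set of rank-$r$ matrices (Recht et al., 2010). Information about the row or column space can lower the cost (Xu et al., 2013; Eftekhari et al., 2018).

Anonymous (2026) found the corresponding benchmark when an $r_1$-dimensional subspace of the column space is known. Their main result, Theorem 3.2 of that paper, states that the DoF equal

$$d:=nr+(m-r)(r-r_1).\tag{2}$$

Their proof, the only one we know of in the literature, first counts the admissible column spaces and then counts the matrices with a given column space. This requires a manifold of subspaces and a rule for adding the two counts.

We work with the matrices directly. The coordinates we use are classical: they express a matrix through a basis of its rows (Cheng et al., 2005), and Billaud-Friess et al. (2017) used closely related charts to describe fixed-rank matrices without quotients. What we add is the observation that, in an adapted basis, the prior sets some of these coordinates to zero and leaves the others free. Appendix A discusses earlier work in more detail.

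The paper makes two contributions.

- We prove (2) at full strength in one step, with no auxiliary lemma. The complete proof is in Appendix B.1 and relies only on Definition 2.1. It assumes neither the dimension of the Grassmannian nor the formula $r(m+n-r)$.
- We use the same coordinates to confirm that $d$ is the exact measurement threshold. The recovery scheme needs no nondegeneracy assumption on the target. These consequences play no part in the proof of (2).

## 2 DEGREES OF FREEDOM OF A SET OF MATRICES

As in Anonymous (2026), DoF means manifold dimension. For subsets of a Euclidean space, the standard definition reads as follows (Milnor, 1965, §1).

**Definition 2.1** (Degrees of freedom). *A nonempty set $\mathcal{S}\subseteq\mathbb{R}^{m\times n}$ is a smooth submanifold of dimension $k$, written $\mathrm{DoF}(\mathcal{S})=k$, if each of its points has an open neighborhood $\mathcal{O}\subseteq\mathbb{R}^{m\times n}$ with the following property. There are an open set $\Omega\subseteq\mathbb{R}^k$ and smooth maps $\Phi:\Omega\to\mathbb{R}^{m\times n}$ and $\Psi:\mathcal{O}\to\mathbb{R}^k$ such that*

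$$\Phi(\Omega)=\mathcal{S}\cap\mathcal{O},\qquad \Psi\circ\Phi=\mathrm{id}_\Omega.\tag{3}$$

Thus $\Phi$ builds a matrix from $k$ free parameters, and $\Psi$ reads them back. A change of basis in $\mathbb{R}^m$ or $\mathbb{R}^n$ is an invertible linear map of $\mathbb{R}^{m\times n}$, so we may check (3) in any convenient basis at each point. Throughout, a block with no rows or no columns is allowed and contributes no parameters.

## 3 DEGREES OF FREEDOM UNDER A COLUMN-SUBSPACE PRIOR

Fix integers $0\le r_1\le r\le\min\{m,n\}$ and an $r_1$-dimensional subspace $\mathcal{U}_1\subseteq\mathbb{R}^m$. The matrices consistent with this prior form the set

$$\mathcal{S}:=\{M\in\mathbb{R}^{m\times n}:\ \operatorname{rank}(M)=r,\ \ \mathcal{U}_1\subseteq\operatorname{col}(M)\}.\tag{4}$$

This set is nonempty: extend a basis of $\mathcal{U}_1$ to $r$ independent columns and append $n-r$ zero columns.

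**Theorem 3.1** (Anonymous, 2026, Theorem 3.2). *The set $\mathcal{S}$ is a smooth submanifold of $\mathbb{R}^{m\times n}$, and*

$$\mathrm{DoF}(\mathcal{S})=nr+(m-r)(r-r_1).$$

The proof shows that, locally and in a suitable basis, the members of $\mathcal{S}$ are exactly the matrices

$$\Phi(R,W)=\begin{bmatrix}R\\ [\,0\ \ W\,]\,R\end{bmatrix},\qquad R\in\mathbb{R}^{r\times n}\text{ of rank }r,\quad W\in\mathbb{R}^{(m-r)\times(r-r_1)}.\tag{5}$$

The two terms of the formula count the entries of $R$ and of $W$. Each known direction accounts for one zero column in $[\,0\ \ W\,]$ and so saves $m-r$ parameters.

**Remark 3.1.** *Taking $r_1=0$ gives the classical count $r(m+n-r)$. Taking $r_1=r$ gives the count $nr$ for a fully known column space (Anonymous, 2026, Theorem 3.1). The proof covers both cases and uses neither.*

Appendix C treats simultaneous column and row priors in the same way.

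## 4 MATRIX RECOVERY AT THE DEGREES OF FREEDOM

We now relate the number $d$ to the measurement model (1). The operator may be random, with a law that depends on the prior but not on the target.

### 4.1 NECESSITY OF $d$ MEASUREMENTS

We say that a property holds for *almost every* $M\in\mathcal{S}$ if its exceptions have Lebesgue measure zero in each parametrization (5).

**Theorem 4.1** (Lower bound). *Let $\mathcal{A}$ be a deterministic or random linear operator with $K<d$ outputs, and let $\widehat M(\mathcal{A},y)$ be any Borel measurable estimator. For almost every $M\in\mathcal{S}$, the probability of exact recovery is zero.*

### 4.2 RECOVERY FROM $d$ MEASUREMENTS

Formula (5) suggests measuring $R$ and then just enough further entries to solve for $W$. The basis behind (5) depends on the unknown matrix, so we replace it with a random one.

Put $q=r-r_1$, and work in a fixed basis of $\mathbb{R}^m$ whose first $r_1$ vectors span $\mathcal{U}_1$. Draw $H\in\mathbb{R}^{(m-r_1)\times(m-r_1)}$ and $G\in\mathbb{R}^{n\times n}$ with independent standard Gaussian entries. Set $T=\operatorname{diag}(I_{r_1},H)$ and partition

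$$TMG=\begin{bmatrix}R_1\\R_2\\N\end{bmatrix}\tag{6}$$

into blocks of $r_1$, $q$, and $m-r$ rows. Let $B$ and $C$ consist of the first $q$ columns of $R_2$ and $N$, respectively. Measure the entries of $R_1$, $R_2$, and $C$. These are $nr+(m-r)q=d$ linear functionals of $M$. Return

$$\widehat M=T^{-1}\begin{bmatrix}R_1\\R_2\\CB^{-1}R_2\end{bmatrix}G^{-1},\tag{7}$$

where the last block is zero if $q=0$.

**Theorem 4.2** (Exact recovery). *For every fixed $M\in\mathcal{S}$, the estimate (7) is almost surely well defined and equal to $M$.*

**Remark 4.1.** *The DORM method of Anonymous (2026, Theorem 4.2) also uses $d$ measurements. Its guarantee requires the first $q$ columns of $M$ to be independent modulo $\mathcal{U}_1$. The random mixing in (6), which follows Wagner & Zuk (2015), makes that condition unnecessary. We do not reanalyze the DORM and PMR algorithms of that paper or their behavior under noise.*

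## 5 COMPARISON OF PROOFS

We compare our argument with two other routes to Theorem 3.1.

**The Grassmannian route.** The proof of Anonymous (2026) has four steps:

1. Compute the dimension of the Grassmannian as a quotient by $\mathrm{GL}(r)$.
2. Identify the admissible column spaces with $\mathrm{Gr}(q,m-r_1)$.
3. Count the matrices with a given column space.
4. Add the two dimensions.

Each step is brief on the page, but the first and last call on general theory. The first uses the quotient manifold theorem (Lee, 2013, Theorem 21.10), which requires the action to be proper. The last requires a regularity property of the map $M\mapsto\operatorname{col}(M)$ on $\mathcal{S}$, such as local triviality. Both conditions hold, although that paper leaves them unchecked. Our proof needs neither, because it never forms a manifold of subspaces.

**Reduction to the case without a prior.** The shortest alternative we can assemble from known results starts from equation (16) of Anonymous (2026), which splits $M$ along $\mathcal{U}_1$ and $\mathcal{U}_1^\perp$. A rank identity and an openness argument identify $\mathcal{S}$ with an open subset of

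$$\mathbb{R}^{r_1\times n}\times\{X\in\mathbb{R}^{(m-r_1)\times n}:\operatorname{rank}(X)=q\}.$$

One must then still find the dimension of the second factor, usually by a Schur complement and the regular level set theorem (Lee, 2003, Example 8.14). This route consists of a whole proof of the case $r_1=0$ together with a reduction.

**The direct route.** Appendix B.1 writes down one polynomial map and its inverse. Beyond the choice of basis, the only work caused by the prior is to note that a vector $(e_i,0)$ lies on the graph of a matrix $Z$ exactly when $Ze_i=0$. No quotient, fibration, reduction, or implicit function theorem is involved.

## 6 CONCLUSION

In row coordinates adapted to the prior, a partially known column space amounts to a block of zero coefficients. The formula $nr+(m-r)(r-r_1)$ is the number of parameters that remain. It is also the least number of nonadaptive linear measurements from which each fixed admissible matrix can be recovered almost surely.

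## A RELATED WORK

Xu et al. (2013) studied recovery when the row and column spaces lie inside known subspaces, and Eftekhari et al. (2018) treated approximately known subspaces. The prior in (4) is different: a known subspace lies inside the column space. Formula (2), its attainability, and its two-sided version are due to Anonymous (2026).

Writing the rows of a matrix in terms of a row basis is the familiar way to count the parameters of a rank-$r$ matrix, and it underlies the interpolative decomposition (Cheng et al., 2005). Describing a subspace as the graph of a linear map is the standard chart of the Grassmannian (Lee, 2013, Chapter 1). Geometrically, (5) is therefore an explicit local trivialization of the fibration used by Anonymous (2026), and writing it down makes the surrounding theory unnecessary. The work closest in method is that of Billaud-Friess et al. (2017), who build atlases for fixed-rank matrices without equivalence classes. The factorization in Appendix C is their chart, restricted by the priors.

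The arguments behind Section 4 also adapt known ideas. Rong et al. (2017, Lemma 3.2) use the rank theorem to rule out almost-everywhere recovery from fewer measurements than the dimension, and Appendix B.2 follows that approach. Wagner & Zuk (2015, Theorem 1) attain the DoF without a prior through Gaussian row and column measurements. Our scheme applies this design to the part of $M$ outside $\mathcal{U}_1$ and decodes with the classical skeleton formula (see Goreinov et al., 1997).

## B PROOFS OF MAIN RESULTS

### B.1 PROOF OF THEOREM 3.1

*Proof.* Fix $M_0\in\mathcal{S}$. Use a basis of $\mathbb{R}^m$ whose first $r_1$ vectors span $\mathcal{U}_1$ and whose first $r$ vectors span $\operatorname{col}(M_0)$. Split each $M\in\mathbb{R}^{m\times n}$ into its first $r$ rows $R$ and its remaining rows $N$. The set $\mathcal{O}=\{M:\operatorname{rank}(R)=r\}$ is open. It contains $M_0$, whose lower block is zero.

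A matrix $M\in\mathcal{O}$ has rank $r$ if and only if $N=ZR$ for some $Z\in\mathbb{R}^{(m-r)\times r}$. In that case, since $R$ maps onto $\mathbb{R}^r$,

$$\operatorname{col}(M)=\{(x,Zx):x\in\mathbb{R}^r\}.\tag{8}$$

This space contains the basis vectors $(e_1,0),\dots,(e_{r_1},0)$ of $\mathcal{U}_1$ if and only if $Ze_1=\dots=Ze_{r_1}=0$, that is, $Z=[\,0\ \ W\,]$.

Hence $\mathcal{S}\cap\mathcal{O}$ is the image of the polynomial map $\Phi$ in (5), defined on the open set

$$\Omega=\{(R,W):\operatorname{rank}(R)=r\}\subseteq\mathbb{R}^{nr+(m-r)(r-r_1)}.$$

Let $\Psi(M)$ consist of $R$ and the last $r-r_1$ columns of $NR^T(RR^T)^{-1}$. This map is smooth on $\mathcal{O}$. It satisfies $\Psi\circ\Phi=\mathrm{id}_\Omega$, because $N=ZR$ gives $NR^T(RR^T)^{-1}=Z$. This verifies (3). ∎

### B.2 PROOF OF THEOREM 4.1

Besides Fubini's theorem, we use two standard facts. First, the zero set of a nonzero real polynomial has Lebesgue measure zero. Second, a smooth map whose Jacobian has constant rank $k$ locally takes the form $(x_1,\dots,x_d)\mapsto(x_1,\dots,x_k,0,\dots,0)$ in suitable smooth coordinates on its domain and target (Lee, 2013, Theorem 4.12).

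*Proof.* Fix a parametrization $\Phi:\Omega\to\mathcal{S}$ from Appendix B.1 and a realization of $\mathcal{A}$. The map $f=\mathcal{A}\circ\Phi$ is polynomial. Consider the Borel set of correctly recovered parameters,

$$E_{\mathcal{A}}=\{\theta\in\Omega:\widehat M(\mathcal{A},f(\theta))=\Phi(\theta)\}.$$

Since $\Phi$ is injective, $f$ is injective on $E_{\mathcal{A}}$.

Let $k\le K<d$ be the largest rank of the Jacobian of $f$ on $\Omega$. The set $\Omega'$ where this rank is attained is open. Its complement in $\Omega$ is null: it is empty if $k=0$, and otherwise lies in the zero set of a $k\times k$ minor that is not identically zero.

Cover $\Omega'$ by countably many neighborhoods on which $f$ has the normal form above. In each of them, $f$ does not depend on $x_d$, so $E_{\mathcal{A}}$ meets every line in the $x_d$ direction at most once. By Fubini's theorem, and because smooth coordinate changes preserve null sets, $E_{\mathcal{A}}$ is null.

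Finally, the event $\theta\in E_{\mathcal{A}}$ is jointly Borel in $(\mathcal{A},\theta)$. Averaging over $\mathcal{A}$ gives

$$\int_\Omega\mathbb{P}(\theta\in E_{\mathcal{A}})\,d\theta=\mathbb{E}\,[\operatorname{vol}(E_{\mathcal{A}})]=0.$$

The success probability therefore vanishes for almost every $\theta$. ∎

### B.3 PROOF OF THEOREM 4.2

*Proof.* The matrices $H$ and $G$ are almost surely invertible. Let $X$ consist of the last $m-r_1$ rows of $M$. Deleting the first $r_1$ coordinates maps $\operatorname{col}(M)$ onto $\operatorname{col}(X)$ with kernel $\mathcal{U}_1$, so $\operatorname{rank}(X)=q$. By (6),

$$\begin{bmatrix}R_2\\N\end{bmatrix}=HXG.$$

If $q=0$, then $N=0$ and (7) returns $M$.

Suppose $q\ge1$. The matrix $B$ is the leading $q\times q$ block of $HXG$, so $\det B$ is a polynomial in the entries of $H$ and $G$. This polynomial is nonzero, because permutation matrices $H$ and $G$ can move an invertible $q\times q$ submatrix of $X$ into the leading position. Hence $B$ is almost surely invertible.

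The $q$ rows of $R_2$ are then independent and span the row space of $HXG$. Thus $N=WR_2$ for some $W$. The first $q$ columns of this identity read $C=WB$, so $N=CB^{-1}R_2$. Substitution in (7) gives $\widehat M=M$. ∎

## C EXTENSION TO COLUMN AND ROW PRIORS

A prior on the row space produces a second block of zero coefficients.

**Theorem C.1** (Anonymous, 2026, Theorem C.1). *Let $\mathcal{V}_1\subseteq\mathbb{R}^n$ be a subspace of dimension $s_1\le r$. The matrices $M\in\mathcal{S}$ with $\mathcal{V}_1\subseteq\operatorname{row}(M)$ form a smooth submanifold of dimension*

$$r^2+(m-r)(r-r_1)+(n-r)(r-s_1).$$

*Proof.* The set is nonempty, since it contains $UV^T$ whenever $U$ and $V$ each have $r$ independent columns whose spans contain $\mathcal{U}_1$ and $\mathcal{V}_1$, respectively.

Fix a member $M_0$. As in Appendix B.1, choose bases adapted to $\mathcal{U}_1\subseteq\operatorname{col}(M_0)$ and to $\mathcal{V}_1\subseteq\operatorname{row}(M_0)$. Then $M_0$ vanishes outside its leading $r\times r$ block. It therefore lies in the open set $\mathcal{O}$ of matrices whose leading $r\times r$ block $M_{11}$ is invertible.

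On $\mathcal{O}$, define the smooth functions $Z=M_{21}M_{11}^{-1}$ and $Y=M_{11}^{-1}M_{12}$. A matrix $M\in\mathcal{O}$ has rank $r$ exactly when its lower rows equal $Z$ times its upper rows, that is, when

$$M=\begin{bmatrix}I_r\\Z\end{bmatrix}M_{11}\begin{bmatrix}I_r&Y\end{bmatrix}.\tag{9}$$

Its column and row spaces are then the graphs of $Z$ and $Y^T$. As in (8), the two priors hold exactly when the first $r_1$ columns of $Z$ and the first $s_1$ rows of $Y$ vanish.

Take as parameters the invertible matrix $M_{11}$ and the remaining entries of $Z$ and $Y$. Then (9) defines $\Phi$, the formulas for $Z$ and $Y$ define $\Psi$, and (3) holds with $r^2+(m-r)(r-r_1)+(n-r)(r-s_1)$ parameters. ∎
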